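\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\G}{\mathsf{G}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\bG}{\underline{\mathsf{G}}}
\newcommand{\set}{\mathcal}
\newcommand{\af}{\alpha_{\mathrm{f}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Poly}{\mathbb{N}[X_1,\ldots,X_\ell]}

\title{\bf Sharp Exponents for the Shannon Capacity\\ of Sums and Products of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
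Lavi and Sason gave conditions under which the Shannon capacity of a polynomial in graphs equals the same
polynomial in the capacities. We determine how far this identity can fail for a fixed number of graphs on $n$
vertices, up to factors $n^{o(1)}$. For every fixed $\ell\geq2$ and all large $n$, we construct $\ell$ graphs on $n$
vertices, each of capacity $n^{o(1)}$, whose disjoint union has capacity $n^{1-1/\ell+o(1)}$ and whose strong product
has capacity $n^{\ell-1+o(1)}$. Both exponents are optimal. For $\ell\geq3$, the first exceeds the exponent $\frac12$ in
Alon's theorem on the capacity of a union. More generally, the capacities of all polynomials in $\ell$ graphs of order
$n$ are governed by one closed, convex, upward closed subset of $[0,1]^\ell$, and we prove that every nonempty
set of this kind occurs in the limit $n\to\infty$. As an application, we find the optimal exponent of every coalition
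in the privileged-users problem of Alon and Lubetzky, for a fixed number of users, and attain all these exponents
simultaneously.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Shannon capacity $\Theta(\G)$ measures how many messages per channel use can be sent without error over a channel
with confusion graph $\G$ \cite{Shannon56}. Two ways of combining channels are basic in this theory. Using the channels
in parallel corresponds to the strong product of their graphs, and choosing one of them at each transmission corresponds
to the disjoint union. Repeating these operations gives a polynomial $p(\G_1,\ldots,\G_\ell)$ in graphs, and it always holds that
\begin{align}\label{eq:basic}
\Theta\bigl(p(\G_1,\ldots,\G_\ell)\bigr)\;\geq\; p\bigl(\Theta(\G_1),\ldots,\Theta(\G_\ell)\bigr).
\end{align}
Schrijver \cite{Schrijver23} showed that equality for the sum $\G_1+\ldots+\G_\ell$ implies equality for every $p$.
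Lavi and Sason \cite{LaviS26} proved that equality holds if the Lov\'asz bound is tight for all the graphs, or if the
fractional independence number is a tight bound for all but one of them. They also obtained an inequality of
arithmetic--geometric mean type between the capacities of the sum and the product. Here we ask what the left-hand side of
\eqref{eq:basic} can be when nothing is assumed about the graphs except for their order.

Inequality \eqref{eq:basic} can be strict, as Haemers \cite{Haemers79} showed for products and Alon \cite{Alon98} for sums.
Alon's example is a pair of graphs on $n$ vertices, each of capacity $n^{o(1)}$, whose union has capacity at least
$2\sqrt n$. He asked whether the exponent $\frac12$ can be raised to nearly $1$, and Keevash and Long \cite{KeevashL16}
proved that for two graphs it cannot be raised at all. Alon and Lubetzky \cite{AlonL07} extended the construction to many
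graphs, so that a subfamily has a union of large capacity exactly when it contains one of some prescribed sets. They
attach a prime to each subfamily whose capacity should be small, and their codes repeat one symbol in all the graphs; see
also Zeiss \cite{Zeiss26}. Recently, Chen et al.\ \cite[Lemma~4.3]{Chen26} replaced these repetition codes by polynomial
evaluation codes of rate at most $\frac12$, in a study of the independence numbers of strong powers. To our knowledge, no
bounded family of $n$-vertex graphs of capacity $n^{o(1)}$ was known whose union has capacity $n^{1/2+\delta}$ for a fixed $\delta>0$.

We use the same assignment of primes, together with the rank bound of Haemers. The new ingredient is a family of graphs
for which codes of \emph{any} rate remain independent sets. With it, the restrictions that follow from the asymptotic
spectrum of graphs \cite{Zuiddam19,Vrana21} turn out to be the only ones at the level of exponents.
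The number $\ell$ of graphs is fixed throughout, and $o(1)$ refers to $n\to\infty$. The paper is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and states the known results that we use.
\item Section~\ref{sec:upper} gives upper bounds. It associates with $\ell$ graphs of order $n$ a convex subset of
$[0,1]^\ell$, their exponent region, from which the capacity of every polynomial in them can be read. This section
is a short consequence of known facts.
\item Section~\ref{sec:tree} contains the construction. Its graphs are defined by a divisibility condition at each
internal node of a tree, and a tree of height $h$ accommodates codes of dimension $h$.
\item Section~\ref{sec:union} shows that $\ell$ graphs of order $n$ and capacity $n^{o(1)}$ can have a union of capacity
$n^{1-1/\ell+o(1)}$ and a product of capacity $n^{\ell-1+o(1)}$, and no more (Theorem~\ref{thm:union}).
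\item Section~\ref{sec:realization} proves the main result, Theorem~\ref{thm:main}: every nonempty, closed, convex and upward
closed subset of $[0,1]^\ell$ is within $\varepsilon$ of the exponent region of $\ell$ connected graphs of order $n$, for all
$n\geq n_0(\ell,\varepsilon)$.
\item Section~\ref{sec:applications} determines the possible exponents of a union when those of its summands are
prescribed, and the optimal exponents in the privileged-users problem.
\item Section~\ref{sec:outlook} lists some questions that remain open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph operations and polynomials in graphs}

All graphs are finite, simple and undirected, and have at least one vertex. We write $[n]=\{1,\ldots,n\}$, and
logarithms are natural unless a base is shown. Two vertices are \emph{confusable} if they are equal or adjacent. In the
strong product $\G\boxtimes\Hh$, two pairs are confusable if they are confusable in both coordinates. The disjoint union is
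denoted by $\G+\Hh$, the independence number by $\alpha(\G)$, and the $k$-fold strong power by $\G^k$. The Shannon capacity is
\[
\Theta(\G)=\sup_{k\geq1}\alpha(\G^k)^{1/k}=\lim_{k\to\infty}\alpha(\G^k)^{1/k}.
\]

Let $\Poly$ be the set of nonzero polynomials with nonnegative integer coefficients. For a tuple
$\bG=(\G_1,\ldots,\G_\ell)$ and $a\in\Z_{\geq0}^\ell$, put
$\bG^a=\G_1^{a_1}\boxtimes\ldots\boxtimes\G_\ell^{a_\ell}$, where an empty product is a single vertex. If
$p=\sum_a c_aX^a$, then $p(\bG)$ is the disjoint union of $c_a$ copies of $\bG^a$ for each $a$. The strong product
distributes over disjoint unions and $\alpha$ is additive. Hence, if $p^k=\sum_a c_{k,a}X^a$, then
\begin{align}\label{eq:expand}
\alpha\bigl(p(\bG)^k\bigr)=\sum_a c_{k,a}\,\alpha(\bG^a).
\end{align}
The next two lemmas are standard.

\begin{lemma}\label{lem:monomials}
Let $z_1,\ldots,z_\ell>0$ satisfy $\alpha(\bG^a)\leq\prod_i z_i^{a_i}$ for all $a\in\Z_{\geq0}^\ell$. Then
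$\Theta(p(\bG))\leq p(z_1,\ldots,z_\ell)$ for all $p\in\Poly$.
\end{lemma}
\begin{proof}
By \eqref{eq:expand}, $\alpha(p(\bG)^k)\leq p(z_1,\ldots,z_\ell)^k$ for every $k$.
\end{proof}

To \emph{pad} a graph is to add one or more new vertices, each adjacent to all other vertices. A padded graph is connected.

\begin{lemma}\label{lem:pad}
Padding the graphs $\G_1,\ldots,\G_\ell$ changes none of the numbers $\alpha(\bG^a)$ and $\Theta(p(\bG))$.
\end{lemma}
\begin{proof}
Padding cannot decrease $\alpha(\bG^a)$. Conversely, two words of an independent set in a product of padded graphs are
nonconfusable in some coordinate, and both entries there are old vertices. Replacing every new vertex by a fixed old
vertex of the same graph therefore gives an independent set of the same size. The claim on $\Theta$ follows from \eqref{eq:expand}.
\end{proof}

\subsection{Bounds on the Shannon capacity}

The fractional independence number $\af(\G)$ is the largest total weight of a nonnegative weighting of the vertices in which
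every clique has weight at most $1$. It satisfies $\Theta(\G)\leq\af(\G)\leq|V(\G)|$ \cite{Shannon56}.

\begin{theorem}[\cite{Hales73}]\label{thm:hales}
For all graphs $\G$ and $\Hh$, $\;\alpha(\G\boxtimes\Hh)\leq\af(\G)\,\alpha(\Hh)$.
\end{theorem}

A square matrix over a field, indexed by $V(\G)$, \emph{fits} $\G$ if its diagonal entries are nonzero and its entries at
nonconfusable pairs are zero. The identity matrix fits every graph.

\begin{theorem}[\cite{Haemers79}]\label{thm:haemers}
If a matrix $M$ fits $\G$, then $\Theta(\G)\leq\operatorname{rank}M$. If matrices $M$ and $M'$ over the same field fit $\G$
and $\G'$, then $M\otimes M'$ fits $\G\boxtimes\G'$ and has rank $\operatorname{rank}M\cdot\operatorname{rank}M'$.
\end{theorem}

We need the following part of Zuiddam's duality theorem.

\begin{theorem}[{\cite[Theorem~1.1]{Zuiddam19}}]\label{thm:zuiddam}
For every graph $\Hh$ there is a real function $f$ on graphs such that $f(\Hh)=\Theta(\Hh)$, $f$ is additive under disjoint
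unions and multiplicative under strong products, and $\alpha(\G)\leq f(\G)\leq|V(\G)|$ for every graph $\G$.
\end{theorem}

\begin{theorem}[{\cite[Section~7]{LaviS26}}]\label{thm:amgm}
For all graphs $\G_1,\ldots,\G_\ell$,
\[
\Theta(\G_1+\ldots+\G_\ell)\geq\ell\;\Theta(\G_1\boxtimes\ldots\boxtimes\G_\ell)^{1/\ell}.
\]
\end{theorem}

\subsection{Codes and primes}

A code $\set{C}\subseteq\Z_m^N$ \emph{detects $d$ errors} if any two distinct words of $\set C$ differ in at least $d+1$
positions. The $m^{N-1}$ words with sum zero detect one error. If $m$ is prime and $0\leq d\leq N\leq m$, then the
evaluations of the polynomials of degree less than $N-d$ at $N$ distinct points of $\F_m$ form a Reed--Solomon code,
which has $m^{N-d}$ words and detects $d$ errors.

We also use two classical facts: the interval $(y,2y]$ contains a prime for every real $y\geq1$, and the number of primes
in it tends to infinity with $y$.

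\section{Upper bounds for polynomials in graphs}\label{sec:upper}

Weighted geometric means of upper bounds were applied to disjoint unions by Hu, Tamo and Shayevitz \cite{HuTS18}, and Vrana
\cite{Vrana21} explained this device by a convexity property of the asymptotic spectrum. Both results of this section are
instances of that idea. We include their short proofs.

\begin{theorem}\label{thm:upper}
Let $\G_1,\ldots,\G_\ell$ be graphs, let $(\lambda_1,\ldots,\lambda_\ell)$ be a probability vector, and let
$z_i=\Theta(\G_i)^{\lambda_i}\,\af(\G_i)^{1-\lambda_i}$. Then, for all $p\in\Poly$,
\[
\Theta(p(\bG))\leq p(z_1,\ldots,z_\ell).
\]
\end{theorem}
\begin{proof}
For each $j\in[\ell]$, repeated use of Theorem~\ref{thm:hales} gives
\[
\alpha(\bG^a)\leq\Theta(\G_j)^{a_j}\prod_{i\neq j}\af(\G_i)^{a_i}.
\]
Raise the $j$th inequality to the power $\lambda_j$ and multiply over $j$. This gives $\alpha(\bG^a)\leq\prod_iz_i^{a_i}$, and
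Lemma~\ref{lem:monomials} applies.
\end{proof}

\begin{remark}
If $\Theta(\G_i)=\af(\G_i)$ for all $i<\ell$, then the choice $\lambda_\ell=1$ gives equality in \eqref{eq:basic}. This is the
second sufficient condition of Lavi and Sason \cite[Section~3]{LaviS26}. Theorem~\ref{thm:upper} is thus a quantitative form of
that condition.
\end{remark}

Uniform weights give the next corollary. For $\ell=2$, the exponent in its first inequality is that of Keevash and Long \cite{KeevashL16}.

\begin{corollary}\label{cor:upper}
If each of $\G_1,\ldots,\G_\ell$ has at most $n$ vertices and capacity at most $K$, then
\[
\Theta(\G_1+\ldots+\G_\ell)\leq\ell\,n^{1-1/\ell}K^{1/\ell},\qquad
\Theta(\G_1\boxtimes\ldots\boxtimes\G_\ell)\leq n^{\ell-1}K.
\]
\end{corollary}

We now collect all bounds of this type in one set. Vectors are compared coordinatewise, and $n^x$ stands for
$(n^{x_1},\ldots,n^{x_\ell})$.

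\begin{definition}[Admissible sets and exponent regions]\label{def:region}
A set $\set{A}\subseteq[0,1]^\ell$ is \emph{admissible} if it is nonempty, closed, convex, and upward closed, the last meaning that
$x\in\set A$ and $x\leq x'\in[0,1]^\ell$ imply $x'\in\set A$. If each of $\G_1,\ldots,\G_\ell$ has at most $n$ vertices, where
$n\geq2$, then their \emph{exponent region} is
\[
\set{R}_n(\bG)=\bigl\{x\in[0,1]^\ell:\ \alpha(\bG^a)\leq n^{\ip{a}{x}}\ \text{ for all }a\in\Z_{\geq0}^\ell\bigr\}.
\]
\end{definition}

\begin{theorem}\label{thm:formula}
The set $\set R_n(\bG)$ is admissible, and for all $p\in\Poly$,
\[
\Theta(p(\bG))=\min_{x\in\set R_n(\bG)}p(n^x).
\]
\end{theorem}
\begin{proof}
The region contains $(1,\ldots,1)$, and it is cut out of the cube by the inequalities $\ip{a}{x}\geq\log_n\alpha(\bG^a)$ with $a\geq0$.
Hence it is admissible. By Lemma~\ref{lem:monomials}, $\Theta(p(\bG))\leq p(n^x)$ for each of its points $x$.

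For the converse, apply Theorem~\ref{thm:zuiddam} to $\Hh=p(\bG)$, and let $x_i=\log_nf(\G_i)\in[0,1]$. Then
$\alpha(\bG^a)\leq f(\bG^a)=n^{\ip{a}{x}}$ for all $a$, so $x\in\set R_n(\bG)$. Moreover, $p(n^x)=f(p(\bG))=\Theta(p(\bG))$.
\end{proof}

In these terms, equality holds in \eqref{eq:basic} for every $p$ when the region has a least element. Our question becomes
which admissible sets can occur.

\section{Graphs defined by divisibility on a tree}\label{sec:tree}

Fix integers $h\geq1$, $y\geq2$ and $m\geq2$. Let
\[
b=y^2,\qquad J=b^h,\qquad \set{Q}=\{q\text{ prime}:\ y<q\leq2y\}.
\]
The primes in $\set Q$ are small compared with $b$, but the product of any two of them exceeds $b$.

Consider the complete rooted $b$-ary tree of height $h$, and let $\set L$ be its set of $J$ leaves. Leaves have height $0$,
and there are $b^{h-j}$ nodes of height $j$. Let $\set L(u)$ be the set of leaves in the subtree rooted at $u$. A node $u$
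\emph{meets} a set $Z\subseteq\set L$ if $\set L(u)\cap Z\neq\varnothing$. For an internal node $u$, let $c_u(Z)$ be the number of
children of $u$ that meet $Z$.

\begin{definition}[The graphs $\Hh_S$]\label{def:graph}
A set $Z\subseteq\set L$ is \emph{$q$-divisible} if $q$ divides $c_u(Z)$ for every internal node $u$. For $v,w\in\Z_m^{\set L}$, let
$\Delta(v,w)=\{\xi\in\set L:v_\xi\neq w_\xi\}$. For $S\subseteq\set Q$, the graph $\Hh_S$ has vertex set $\Z_m^{\set L}$, and distinct
vertices $v,w$ are adjacent if $\Delta(v,w)$ is $q$-divisible for at least one $q\in S$.
\end{definition}

The graph $\Hh_S$ has $m^J$ vertices, and $\Hh_\varnothing$ has no edges. For $h=1$ and $S=\{q\}$, two words are adjacent if
their Hamming distance is a multiple of $q$. This is a graph of the Frankl--Wilson type \cite{FranklW81}, as used in
\cite{Alon98,AlonL07}. The polynomial method of these papers still gives a small rank for larger $h$.

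\begin{lemma}\label{lem:rank}
Let $m>J$ and $q\in S\subseteq\set Q$. Then $\Hh_S$ is fitted by a matrix over $\F_q$ of rank at most $(m^J)^{4h/y}$.
\end{lemma}
\begin{proof}
Take a variable $t_\xi$ for each leaf $\xi$, and define polynomials over $\F_q$ by
\[
C_u=\sum_{u'\text{ child of }u}\Bigl(1-\prod_{\xi\in\set L(u')}t_\xi\Bigr),\qquad
F=\prod_{u\text{ internal}}\bigl(1-C_u^{\,q-1}\bigr).
\]
Let $M(v,w)$ be the value of $F$ at the point with $t_\xi=1$ if $v_\xi=w_\xi$, and $t_\xi=0$ otherwise. At this point $C_u$ equals
$c_u(\Delta(v,w))$ modulo $q$. By Fermat's little theorem, $M(v,w)=1$ if $\Delta(v,w)$ is $q$-divisible, and $M(v,w)=0$ otherwise. The
empty set is $q$-divisible and $q\in S$, so $M$ fits $\Hh_S$.

If $u$ has height $j$, then $C_u$ has degree $b^{j-1}$. Therefore $F$ has degree at most
\[
D=\sum_{j=1}^hb^{h-j}(q-1)\,b^{j-1}=h(q-1)b^{h-1}\leq\frac{2hJ}{y}.
\]
On $\{0,1\}^{\set L}$, it agrees with a linear combination of monomials $\prod_{\xi\in U}t_\xi$ with $|U|\leq D$. Such a monomial
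contributes the matrix whose $(v,w)$ entry indicates that $v$ and $w$ agree on $U$, and this matrix has rank $m^{|U|}$. Since $m>J$,
\[
\operatorname{rank}M\leq\sum_{j=0}^{D}\binom Jjm^j\leq(1+Jm)^D\leq m^{2D}\leq m^{4hJ/y}.\qedhere
\]
\end{proof}

The next lemma is the reason for using a tree. If a nonempty set is divisible for two different primes, then a node
that meets it has too many children. The lemma reaches the same contradiction for several sets that need not be equal,
but only have to overlap.

\begin{lemma}\label{lem:key}
Let $S_1,\ldots,S_N\subseteq\set Q$ be such that no prime belongs to more than $d$ of them, and assume that $h\geq N-d$. Let
$Z_1,\ldots,Z_N\subseteq\set L$ satisfy the following conditions:
\begin{enumerate}
\item Each nonempty $Z_i$ is $q_i$-divisible for some $q_i\in S_i$.
\item Each leaf belongs either to none of the sets $Z_i$, or to at least $d+1$ of them.
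\end{enumerate}
Then all the sets $Z_i$ are empty.
\end{lemma}
\begin{proof}
For a node $u$, let $I(u)=\{i\in[N]:u\text{ meets }Z_i\}$. We claim that every node $u$ of height $j$ satisfies
\begin{align}\label{eq:growth}
I(u)=\varnothing\quad\text{or}\quad|I(u)|\geq d+1+j.
\end{align}
For $j=0$, this is the second condition. Let $j\geq1$, assume the claim for height $j-1$, and suppose that a node $u$ of height $j$ has
$0<|I(u)|\leq d+j$.

The set $I(u)$ is the union of the sets $I(u')$ over the children $u'$ of $u$. By induction, each nonempty $I(u')$ has at least
$d+j$ elements. It follows that $|I(u)|=d+j$, and that each $I(u')$ is either empty or equal to $I(u)$. Let $c$ be the number of
children of the second kind. Then $1\leq c\leq b$, and
\[
c_u(Z_i)=c\qquad\text{for every }i\in I(u).
\]
By the first condition, $q_i$ divides $c$ for every $i\in I(u)$. These primes are not all equal, since $|I(u)|>d$ and no prime lies in
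more than $d$ of the sets $S_i$. Thus $c$ is divisible by two distinct primes of $\set Q$, and $c>y^2=b$. This contradiction proves
\eqref{eq:growth}.

The root has height $h$, and $d+1+h>N$. By \eqref{eq:growth}, the root meets none of the sets $Z_i$.
\end{proof}

\begin{theorem}\label{thm:code}
Let $S_1,\ldots,S_N\subseteq\set Q$ be such that no prime belongs to more than $d$ of them, and assume that $h\geq N-d$. If a code
$\set C\subseteq\Z_m^N$ detects $d$ errors, then
\[
\alpha\bigl(\Hh_{S_1}\boxtimes\ldots\boxtimes\Hh_{S_N}\bigr)\geq|\set C|^J.
\]
\end{theorem}
\begin{proof}
Let $\set I$ be the set of tuples $(v_1,\ldots,v_N)$, with $v_i\in\Z_m^{\set L}$, such that $(v_{1,\xi},\ldots,v_{N,\xi})\in\set C$ for
every leaf $\xi$. It has $|\set C|^J$ elements. Suppose that $(v_1,\ldots,v_N)$ and $(w_1,\ldots,w_N)$ in $\set I$ are confusable, and let
$Z_i=\Delta(v_i,w_i)$. The first condition of Lemma~\ref{lem:key} holds because $v_i$ and $w_i$ are confusable in $\Hh_{S_i}$. The
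second holds because $\set C$ detects $d$ errors. Hence all $Z_i$ are empty and the two tuples are equal, so $\set I$ is independent.
\end{proof}

\begin{example}
Let $N=3$, $d=1$, $h=2$, and $S_i=\{q_i\}$ for three distinct primes. A vertex is a $b\times b$ array. Two arrays are confusable
in the $i$th graph if $q_i$ divides the number of differences in every row, and also the number of rows that contain a difference.
Consider two confusable triples of arrays, each triple summing to zero. If one of the three differences vanishes on a row, then the
other two have the same support in that row, so they vanish there too, by the first divisibility condition. All three differences
therefore occupy the same rows. The number of these rows is divisible by $q_1q_2>b$, and so it is zero.
\end{example}

\section{The Shannon capacity of a union of several graphs}\label{sec:union}

A single parity check already shows that the exponents in Corollary~\ref{cor:upper} are attained.

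\begin{theorem}\label{thm:union}
Fix $\ell\geq2$, and let $\delta=\frac1{2\ell-2}$. For every sufficiently large $n$, there are connected graphs $\G_1,\ldots,\G_\ell$
on $n$ vertices such that
\begin{align}
\Theta(\G_i)&\leq\exp\bigl(14(\ell-1)(\log n)^{1-\delta}(\log\log n)^{\delta}\bigr),\qquad i\in[\ell],\label{eq:small}\\
\alpha(\G_1\boxtimes\ldots\boxtimes\G_\ell)&\geq(1-o(1))\,n^{\ell-1},\label{eq:prod}\\
\Theta(\G_1+\ldots+\G_\ell)&\geq(1-o(1))\,\ell\,n^{1-1/\ell}.\label{eq:sum}
\end{align}
Conversely, if $\ell$ graphs on $n$ vertices have capacities $n^{o(1)}$, then their product has capacity at most $n^{\ell-1+o(1)}$, and their
union has capacity at most $n^{1-1/\ell+o(1)}$.
\end{theorem}
\begin{proof}
The converse is Corollary~\ref{cor:upper}. For the construction, take
\[
h=\ell-1,\qquad y=\biggl\lfloor\Bigl(\frac{\log n}{3\log\log n}\Bigr)^{\delta}\biggr\rfloor,\qquad J=y^{2h},\qquad
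m=\bigl\lfloor(n-1)^{1/J}\bigr\rfloor.
\]
Then $J\to\infty$ and $n^{1/J}\geq(\log n)^3$. For large $n$, we thus have $m\geq J^2>J$, and
\[
m^J<n\leq(m+1)^J\leq e^{1/J}m^J.
\]
In particular, $m^J=(1-o(1))\,n$. Also, for large $n$, the set $\set Q$ contains distinct primes $q_1,\ldots,q_\ell$. Let $\G_i$ be the
graph $\Hh_{\{q_i\}}$, padded to $n$ vertices. By Lemma~\ref{lem:pad}, we may ignore the padding.

Lemma~\ref{lem:rank} and Theorem~\ref{thm:haemers} give $\Theta(\G_i)\leq n^{4h/y}$. This implies \eqref{eq:small}, because
$y\geq\frac12\bigl(\frac{\log n}{3\log\log n}\bigr)^\delta$ and $8\cdot3^\delta<14$. Next, apply Theorem~\ref{thm:code} with $N=\ell$, $d=1$,
and the code of words with sum zero. It gives an independent set of size $(m^J)^{\ell-1}$ in the product, which proves \eqref{eq:prod}.
Finally, \eqref{eq:sum} follows from \eqref{eq:prod} and Theorem~\ref{thm:amgm}.
\end{proof}

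\begin{remark}
For $\ell=2$, Theorem~\ref{thm:union} is Alon's theorem \cite{Alon98}, up to the constant in \eqref{eq:small}. His question, answered
negatively in \cite{KeevashL16}, was whether two graphs of normalized capacity $\log\Theta(\G)/\log|V(\G)|$ below $\varepsilon$ can
have a union of normalized capacity above $1-\varepsilon$. By Theorem~\ref{thm:union}, the answer becomes positive once more than
$1/\varepsilon$ summands are allowed.
\end{remark}

\begin{remark}
Lavi and Sason exhibit equality in Theorem~\ref{thm:amgm} for graphs with equal capacities whose union is additive. For the graphs of
Theorem~\ref{thm:union}, both sides of that inequality are $n^{1-1/\ell+o(1)}$. Its exponent is therefore also tight at the opposite
extreme, where the union is as far from additive as the order permits.
\end{remark}

\section{Every admissible set is a limit of exponent regions}\label{sec:realization}

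For $x\in[0,1]^\ell$ and $\varepsilon>0$, let $x^{+\varepsilon}$ be the vector with coordinates $\min\{x_i+\varepsilon,1\}$.

\begin{theorem}\label{thm:main}
For every $\ell\geq1$ and $\varepsilon>0$ there is an $n_0$ with the following property. For every admissible set
$\set A\subseteq[0,1]^\ell$ and every $n\geq n_0$, there are connected graphs $\G_1,\ldots,\G_\ell$ on $n$ vertices such that
\begin{align}
x\in\set A\ &\Longrightarrow\ x^{+\varepsilon}\in\set R_n(\bG),\label{eq:first}\\
x\in\set R_n(\bG)\ &\Longrightarrow\ x^{+\varepsilon}\in\set A.\label{eq:second}
\end{align}
Consequently, these graphs satisfy, for all $p\in\Poly$ simultaneously,
\begin{align}\label{eq:allp}
n^{-\varepsilon\deg p}\,\min_{x\in\set A}p(n^x)\;\leq\;\Theta\bigl(p(\G_1,\ldots,\G_\ell)\bigr)\;\leq\;n^{\varepsilon\deg p}\,\min_{x\in\set A}p(n^x).
\end{align}
\end{theorem}
\begin{proof}
Since $p(n^{x^{+\varepsilon}})\leq n^{\varepsilon\deg p}p(n^x)$, the bounds \eqref{eq:allp} follow from \eqref{eq:first}, \eqref{eq:second}
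and Theorem~\ref{thm:formula}. It remains to construct the graphs and prove the two implications.

\smallskip
\emph{Parameters.} Let
\[
T=\lceil2/\varepsilon\rceil,\qquad L=\lceil4\ell/\varepsilon\rceil,\qquad h=N=LT.
\]
Fix $y\geq2$ so large that $4h/y\leq\varepsilon/2$ and $|\set Q|\geq(T+1)^\ell$, and let $J=y^{2h}$. These choices depend only on $\ell$ and
$\varepsilon$. Given a large $n$, let $m$ be the largest prime for which $\nu=m^{JT}$ is less than $n$. Then
$\nu\geq2^{-JT}(n-1)$. Hence there is an $n_0=n_0(\ell,\varepsilon)$ such that, for $n\geq n_0$,
\begin{align}\label{eq:params}
m>J\geq N,\qquad n^{1-\varepsilon/2}\leq\nu<n.
\end{align}

\smallskip
\emph{The graphs.} Let $\set K$ be the set of vectors $k\in\{0,1,\ldots,T\}^\ell$ with $k/T\in\set A$. It contains $(T,\ldots,T)$.
Assign distinct primes $q_k\in\set Q$ to the vectors $k\in\set K$. For $i\in[\ell]$ and $t\in[T]$, define
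\[
S_{i,t}=\{q_k:\ k\in\set K,\ k_i<t\},\qquad \G_i=\Hh_{S_{i,1}}\boxtimes\ldots\boxtimes\Hh_{S_{i,T}}.
\]
For each $i$, the prime $q_k$ belongs to exactly $T-k_i$ of the sets $S_{i,1},\ldots,S_{i,T}$. The graph $\G_i$ has $\nu$ vertices. Padding it
to $n$ vertices makes it connected and, by Lemma~\ref{lem:pad}, does not change $\set R_n(\bG)$. We therefore work with the unpadded graphs.

\smallskip
\emph{Proof of \eqref{eq:first}.} Let $x\in\set A$, and let $k_i=\lceil Tx_i\rceil$. Since $\set A$ is upward closed, $k\in\set K$. Also,
$k_i/T\leq x_i+\varepsilon/2$. We work over $\F_{q_k}$. The first $k_i$ factors of $\G_i$ are fitted by identity matrices, of rank $m^J$. By
Lemma~\ref{lem:rank}, each remaining factor is fitted by a matrix of rank at most $m^{J\varepsilon/2}$. Their Kronecker product fits $\G_i$ and has
rank at most
\[
m^{Jk_i+JT\varepsilon/2}=\nu^{\,k_i/T+\varepsilon/2}\leq n^{x_i+\varepsilon}.
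\]
If $x_i+\varepsilon>1$, use the identity matrix for $\G_i$ instead. All $\ell$ matrices are over the same field, so Theorem~\ref{thm:haemers}
gives $\alpha(\bG^a)\leq n^{\ip{a}{x^{+\varepsilon}}}$ for every $a$. This proves \eqref{eq:first}.

\smallskip
\emph{Proof of \eqref{eq:second}.} For $\lambda\in\mathbb R_{\geq0}^\ell$, let $\varphi(\lambda)=\min_{x\in\set A}\ip{\lambda}{x}$. Take
$a\in\Z_{\geq0}^\ell$ with $\sum_ia_i=L$. The graph $\bG^a$ is a strong product of $N=LT$ graphs of the form $\Hh_S$, and the prime $q_k$ lies in
\[
\sum_ia_i(T-k_i)=N-\ip{a}{k}
\]
of the corresponding sets $S$. Apply Theorem~\ref{thm:code} with $d=N-\min_{k\in\set K}\ip{a}{k}$ and a Reed--Solomon code, which exists by
\eqref{eq:params}. Since $k/T\in\set A$ for every $k\in\set K$, we have $N-d\geq T\varphi(a)$. Together with $0\leq\varphi(a)\leq L$, this gives
\[
\alpha(\bG^a)\geq m^{J(N-d)}\geq\nu^{\varphi(a)}\geq n^{\varphi(a)-\varepsilon L/2}.
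\]
Now let $x\in\set R_n(\bG)$. By the last display, for every such $a$,
\begin{align}\label{eq:grid}
\ip{a/L}{x}\geq\varphi(a/L)-\varepsilon/2.
\end{align}
For any probability vector $\lambda$, rounding the numbers $L\lambda_i$ up or down gives such an $a$ with
$\|a/L-\lambda\|_1\leq\ell/L\leq\varepsilon/4$. The functions $\ip{\cdot}{x}$ and $\varphi$ are $1$-Lipschitz for this norm, because $x$ and
$\set A$ lie in the unit cube. Thus \eqref{eq:grid} implies, with $\mathbf 1=(1,\ldots,1)$,
\begin{align}\label{eq:support}
\ip{\lambda}{x+\varepsilon\mathbf1}\geq\varphi(\lambda)\qquad\text{for every probability vector }\lambda.
\end{align}
The set $\set A+\mathbb R_{\geq0}^\ell$ is closed and convex, and a linear functional that is bounded below on it has nonnegative
coefficients. By \eqref{eq:support}, no hyperplane strictly separates $x+\varepsilon\mathbf1$ from this set. Hence $x+\varepsilon\mathbf1\geq x'$ for some
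$x'\in\set A$. Then also $x^{+\varepsilon}\geq x'$, and so $x^{+\varepsilon}\in\set A$.
\end{proof}

Theorems~\ref{thm:formula} and~\ref{thm:main} together characterize the possible exponents. For $p=\sum_ac_aX^a$ and an admissible set $\set A$, let
\[
e_{\set A}(p)=\min_{x\in\set A}\ \max_{a:\,c_a>0}\ip{a}{x}.
\]

\begin{corollary}\label{cor:characterization}
Fix $\ell$, and let $e$ be a real function on $\Poly$. The following are equivalent:
\begin{enumerate}
\item For infinitely many $n$ there are $\ell$-tuples $\bG^{(n)}$ of graphs on $n$ vertices such that
$\Theta(p(\bG^{(n)}))=n^{e(p)+o(1)}$ for each fixed $p$.
\item Such tuples exist for all large $n$, and consist of connected graphs.
\item $e=e_{\set A}$ for some admissible set $\set A\subseteq[0,1]^\ell$.
\end{enumerate}
\end{corollary}
\begin{proof}
For every $x$, the difference $\log_np(n^x)-\max_{a:\,c_a>0}\ip{a}{x}$ lies between $0$ and $\log_np(\mathbf1)$. Hence the third statement implies
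the second, by Theorem~\ref{thm:main} with $\varepsilon$ tending to zero slowly enough. The second statement clearly implies the first.

Assume the first. By Theorem~\ref{thm:formula}, $e_{\set R_n(\bG^{(n)})}(p)\to e(p)$ for each $p$. The nonempty closed subsets of the cube
form a compact space in the Hausdorff metric, so a subsequence of these regions converges to a set $\set A$. Convexity and upward closure
pass to the limit, and $e_{\set A}(p)$ is continuous in $\set A$. Thus $\set A$ is admissible and $e=e_{\set A}$.
\end{proof}

\section{Applications to disjoint unions}\label{sec:applications}

\subsection{Summands with prescribed capacities}

The next result shows that, at the level of exponents, Shannon's inequality \eqref{eq:basic} and Theorem~\ref{thm:upper} are the only
relations between the capacity of a union and the capacities of its summands.

\begin{corollary}\label{cor:prescribed}
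Let $\gamma_1,\ldots,\gamma_\ell\in[0,1)$, and let
\[
\sigma^*=1-\Bigl(\sum_{i=1}^\ell\frac1{1-\gamma_i}\Bigr)^{-1}.
\]
There are graphs on $n$ vertices, for all large $n$, with $\Theta(\G_i)=n^{\gamma_i+o(1)}$ for all $i\in[\ell]$ and
$\Theta(\G_1+\ldots+\G_\ell)=n^{\sigma+o(1)}$, if and only if $\max_i\gamma_i\leq\sigma\leq\sigma^*$.
\end{corollary}
\begin{proof}
The lower bound on $\sigma$ follows from \eqref{eq:basic}. The numbers $\lambda_i^*=(1-\sigma^*)/(1-\gamma_i)$ form a probability vector, and
$\lambda_i^*\gamma_i+1-\lambda_i^*=\sigma^*$ for each $i$. Theorem~\ref{thm:upper} therefore gives $\sigma\leq\sigma^*$.

Conversely, for $s\in[0,1]$, let $\set A_s$ be the set of $x\in[0,1]^\ell$ for which some probability vector $\lambda$ satisfies
\[
x_i\geq\gamma_i+s(1-\lambda_i)(1-\gamma_i),\qquad i\in[\ell].
\]
This set is admissible, and the least value of $x_i$ on it is $\gamma_i$. The function
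\[
\sigma(s)=\min_{x\in\set A_s}\max_ix_i
\]
is continuous, and $\sigma(0)=\max_i\gamma_i$. Moreover, $\sigma(1)=\min_\lambda\max_i\bigl(1-\lambda_i(1-\gamma_i)\bigr)=\sigma^*$, since every
probability vector has $\lambda_i\leq\lambda_i^*$ for some $i$. Choose $s$ with $\sigma(s)=\sigma$, and apply
Corollary~\ref{cor:characterization} to $\set A_s$.
\end{proof}

\subsection{Privileged users}

In the problem of Alon and Lubetzky \cite{AlonL07}, each of $\ell$ users owns a channel $\G_i$ with $n$ input letters. A coalition
$Y\subseteq[\ell]$ communicates over $\G_Y=\sum_{i\in Y}\G_i$. Some coalitions are to have negligible capacity, and the others are to have large capacity.

Let $\set B$ be a family of nonempty \emph{barred} coalitions whose union is $[\ell]$. For a nonempty coalition $Y$, let $\tau(Y)$ be its
fractional covering number by members of $\set B$. This is the least value of $\sum_{B\in\set B}w_B$ over nonnegative weights with
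$\sum_{B\ni i}w_B\geq1$ for all $i\in Y$. Normalizing the weights gives
\begin{align}\label{eq:tau}
\frac1{\tau(Y)}=\max_\mu\ \min_{i\in Y}\ \sum_{B\ni i}\mu_B,
\end{align}
where $\mu$ ranges over the probability distributions on $\set B$. In particular, $\tau(Y)=1$ exactly when $Y$ is contained in a barred coalition.

\begin{corollary}\label{cor:privileged}
Fix $\ell$ and $\set B$ as above.
\begin{enumerate}
\item For all large $n$, there are connected graphs $\G_1,\ldots,\G_\ell$ on $n$ vertices such that every nonempty coalition $Y$ satisfies
\[
\Theta(\G_Y)=n^{1-1/\tau(Y)+o(1)}.
\]
\item If graphs $\G_1,\ldots,\G_\ell$ on $n\geq2$ vertices satisfy $\Theta(\G_B)\leq n^\varepsilon$ for all $B\in\set B$, where
$0\leq\varepsilon\leq1$, then every nonempty coalition $Y$ satisfies
\[
\Theta(\G_Y)\leq|Y|\;n^{1-(1-\varepsilon)/\tau(Y)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\set A$ be the set of $x\in[0,1]^\ell$ for which some distribution $\mu$ on $\set B$ satisfies $x_i\geq1-\sum_{B\ni i}\mu_B$ for all $i$. It is
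admissible, and \eqref{eq:tau} gives $\min_{x\in\set A}\max_{i\in Y}x_i=1-1/\tau(Y)$. The first statement follows from
Corollary~\ref{cor:characterization}.

For the second, Theorem~\ref{thm:formula} gives for each $B\in\set B$ a point $x^B\in\set R_n(\bG)$ with $x^B_i\leq\varepsilon$ for all $i\in B$.
Let $\mu$ attain the maximum in \eqref{eq:tau}. By convexity, $x=\sum_B\mu_Bx^B$ belongs to $\set R_n(\bG)$, and
$x_i\leq1-(1-\varepsilon)/\tau(Y)$ for all $i\in Y$. Another application of Theorem~\ref{thm:formula} completes the proof.
\end{proof}

\begin{example}
Let $1\leq k<\ell$, and bar all coalitions of $k$ users. Then $\tau(Y)=|Y|/k$ whenever $|Y|\geq k$. By Corollary~\ref{cor:privileged}, the channels
can be chosen so that any $s\geq k$ users have capacity $n^{1-k/s+o(1)}$, and this is optimal for every $s$. The construction in \cite{AlonL07}
guarantees $n^{1/(k+1)}$ for all $s>k$, which is the optimal exponent only for $s=k+1$. On the other hand, \cite{AlonL07} gives the barred coalitions the
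explicit bound $\exp(O(\sqrt{\log n\log\log n}))$, where Corollary~\ref{cor:privileged} asserts only $n^{o(1)}$.
\end{example}

\section{Outlook}\label{sec:outlook}

Our results determine exponents for a fixed number of graphs. The following finer questions are not settled here.
\begin{enumerate}
\item How small can the capacities in \eqref{eq:small} be, subject to \eqref{eq:prod}? Fixing $\ell-2$ coordinates of the independent set in
\eqref{eq:prod} leaves an independent set of size $(1-o(1))\,n$ in $\G_1\boxtimes\G_2$. By Ramsey's theorem, one of these two graphs then has
independence number $\Omega(\log n)$. We know no better lower bound, and we do not know whether the growth of \eqref{eq:small} with $\ell$ is necessary.
\item Theorem~\ref{thm:main} realizes an admissible set only approximately. Which admissible sets are exactly the exponent region of some
tuple of graphs? In particular, for $\ell\geq3$, can the bound of Theorem~\ref{thm:upper} with uniform weights hold with equality for the union
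of graphs that have $\Theta(\G_i)=n^{o(1)}$ and $\af(\G_i)=n^{1-o(1)}$?
\item The tree in Theorem~\ref{thm:code} has height $N-d$, and the graphs of Section~\ref{sec:realization} are very large as a result.
It would be of interest to know whether a tree of smaller height, or a different construction, can accommodate the same codes.
\end{enumerate}

\end{document}
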